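# Telling Weight Homology from Convergent Training: Disguise-Proof $p$-values and a Sharp Threshold under Noisy Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing $p$-values for weight homology test whether two models use the same coordinates, and an adversary can change coordinates at no cost. We determine when homology can be certified without that signal. We assume that one layer of the source model, with $n$ neurons, is trained through sums carrying Gaussian noise, or is drawn from the Gibbs equilibrium of a smooth loss. Nothing is assumed about the suspect's architecture or training algorithm. The answer depends on the *feedback* $J$, the accumulated signal-to-noise energy per neuron. For a two-layer network, or the last MLP of a transformer, a test flags every function-preserving disguise under checkable rank conditions. Its worst-case false-alarm probability lies between $\exp(-2ne^{-J})$ and $\exp(2-\frac27ne^{-J})$, and the lower bound applies to every test that flags even neuron permutations. For disguises that change the output by the equivalent of $\ell=o(n)$ neurons, worst-case identifiability has a sharp threshold at $J\sim\log(n/\ell)$. For small feedback and large effective rank, we obtain the tolerable distortion with the optimal constant.

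## 1 Introduction

**Table 1.** Guarantees of homology tests for a source $A$ and a suspect $B$.

| Method | Proven $p$-value | Proven to flag every function-preserving disguise |
|---|---|---|
| MDIR (Zhang & Goldstein, 2025) | under a Haar null | no |
| Zhu et al. (2025), constrained | for equivariant training | no |
| Zhu et al. (2025), unconstrained | no | no |
| Kuditipudi et al. (2025) | for shuffled, recorded data | no (invariant, with empirical power) |
| **This paper** | under Definition 1 | yes, for the outputs in Section 3.1 and linearly independent neurons |

Two models may agree because one descends from the other. They may also agree because training led both to the same solution. Zhang & Goldstein (2025) distinguish these as homology and homogeneity. Their method, MDIR, recovers the transformation between two sets of weights and asks whether it is improbably close to a permutation. They note that their list of function-preserving transformations is incomplete. Zhu et al. (2025) give one test with exact $p$-values and another that resists disguise, but no test with both properties.

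This paper gives a test with both properties for a broad class of noisy training procedures. It also locates the point within that class at which no such test can exist.

### 1.1 Problem Statement

We are given the weights of a source model $A$, and the weights or outputs of a suspect $B$. One layer of $A$ is singled out, with neurons $w_1,\dots,w_n$, where $n\ge2$. A neuron comprises its incoming and outgoing weights. We want two guarantees:

- **Validity.** If $B$ was produced independently of the randomness used to train $A$, it is rarely flagged. This must hold even if $B$ had the same data, or is the ground truth itself.
- **Power.** If $B$ computes the same function as $A$, or nearly so, it is flagged, whatever its architecture.

### 1.2 Taxonomy

**Similarity Scores.** HuRef (Zeng et al., 2024), REEF (Zhang et al., 2025) and the unconstrained test of Zhu et al. resist many transformations. They have no proven false-alarm rate.

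**Symmetry Tests.** MDIR and the constrained test of Zhu et al. derive a null distribution from a symmetry of training. The adversary can apply that same symmetry to erase the statistic.

**Tests with Side Information.** One can plant a watermark (Christ et al., 2024), record the order of the training data (Kuditipudi et al., 2025), or calibrate against a pool of other models (Qiu et al., 2026). Our test needs only one number from the training run, an upper bound on the feedback.

### 1.3 Our Method

Weakly interacting neurons resemble a sample drawn with replacement. Such a sample is unlikely to be free of repetitions and also to have a sum that someone else could predict. The test checks these two properties.

> **Algorithm 1.** Fix a tolerance $\delta\ge0$, an integer $1\le\ell<n$ and a feedback bound $J$.
> 1. Compute the contribution $Z_j$ of each neuron of $A$ on a set of probe inputs.
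> 2. Compute from $B$ a prediction $g$ of $S=\sum_jZ_j$.
> 3. Compute the eigenvalues $s_1\ge\dots\ge s_n$ of the Gram matrix $(\langle Z_i,Z_j\rangle)$.
> 4. If $\|S-g\|\le\delta$ and $\ell s_{n-\ell}>\delta^2$, report $\log p=\min\{0,\ 2+17\ell\log(en/\ell)-\frac27ne^{-J}\}$. Otherwise report $p=1$.

The main tool is a resampling inequality for interacting neurons (Lemma 1). It builds on Csiszár's (1984) comparison of a conditioned sample with the product of its marginals. It also uses the out-and-back Markov step of Besag & Clifford (1989), recently developed by Dombowsky et al. (2026). Unlike propagation-of-chaos estimates (Mei et al., 2018), it needs no stability of the training dynamics.

## 2 Motivation

### 2.1 Symmetry Alone Is Not Enough

Consider an algorithm that always outputs the same neurons, in an order determined by the initialization. It is permutation-equivariant, yet two independent runs are permuted copies of each other. A disguise-proof $p$-value therefore needs some limit on how well neurons can coordinate.

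### 2.2 Neurons Interact through Sums

In an MLP, a neuron affects the rest of the network through two sums: the layer's output, and the gradient with respect to the layer's input. We measure coordination by the strength of a neuron's contribution to these sums. Throughout, spaces are standard Borel and maps are measurable.

**Definition 1 (Null hypothesis).** There is a random *context* that determines $B$, all parameters of $A$ outside the layer, and objects $w,\gamma,\Phi,H$. The neurons are $w_j=w(z_j)$. Given the context, the *seeds* $z_1,\dots,z_n$ have law

$$P(dz)\ \propto\ \exp\Big(-H\Big(\sum_{j=1}^n\Phi(z_j)\Big)\Big)\prod_{j=1}^n\gamma(dz_j).\tag{1}$$

Here $\gamma$ is a probability measure, $\Phi$ takes values in a Euclidean space, and $H$ is convex with a 1-Lipschitz gradient. The *feedback* of neuron $j$ is $J_j=\frac12\|\Phi(z_j)\|^2$, and the average feedback is $\hat J=\frac1n\sum_jJ_j$.

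**Proposition 1.** *The null hypothesis holds in each of the following cases.*

*(a) **Finite-step training.** Let $\omega$ contain the data, the initialization outside the layer, and $B$. Let the seeds be i.i.d., let $\xi_1,\dots,\xi_T$ be standard Gaussian vectors, and let all of these be independent. Training generates the transcript*
$$m_t=\sum_j\phi_t(z_j;\omega,m_1,\dots,m_{t-1})+\tau_t\xi_t,\qquad t=1,\dots,T,$$
*for arbitrary maps $\phi_t$ and constants $\tau_t>0$. The final neurons are $w(z_j;\omega,m)$, and the other parameters are functions of $(\omega,m)$. Then $J_j=\sum_t\|\phi_t(z_j)\|^2/(2\tau_t^2)$.*

*(b) **Equilibrium.** Let $\zeta$ denote the other parameters, and let $\phi(w;\zeta)$ be a neuron's output on the training set. Given the data, let $B$ be independent of $A$, and let $A$ have law proportional to*
$$\exp\Big(-\beta\mathcal L\Big(\sum_j\phi(w_j;\zeta);\zeta\Big)\Big)\,\pi(d\zeta)\prod_j\gamma(dw_j).$$
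*Suppose that the Hessian of $\mathcal L(\cdot;\zeta)$ has norm at most $\Lambda$. Then $J_j=\beta\Lambda\|\phi(w_j;\zeta)\|^2$, or half of this if $\mathcal L(\cdot;\zeta)$ is convex.*

The proof is in Appendix A. Case (a) covers SGD, momentum and AdamW on any MLP layer of a deep network, provided that both sums carry Gaussian noise. Any further aggregate over neurons, such as a global gradient norm, must carry noise too. The loss, data and learning rates are arbitrary. In this case $J_j$ adds up, over the steps, the relative entropy between the laws of $m_t$ with and without neuron $j$.

**Implication for Homology Detection.** Suppose that training tries to place exactly one neuron on each of $n$ features. There are about $n^2$ ways to move one neuron to the wrong feature, and each costs energy about $2J$. This suggests a transition at $J=\log n$, as in the classical count of defects in a crystal. We show that no law of the form (1) does substantially better.

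## 3 Methodologies

### 3.1 Reading Out the Layer

A *readout* uses $B$ and the parameters of $A$ outside the layer to produce a map $\psi$ into a Euclidean space and a vector $g$. Put $Z_j=\psi(w_j)$ and $S=\sum_jZ_j$. Let $s_1\ge\dots\ge s_n$ be the eigenvalues of the Gram matrix of the $Z_j$. A readout may search over any family of transformations without a multiple-testing correction, because it does not see the tested neurons.

**Two-Layer Networks.** Let $\psi(w)$ list the contributions of neuron $w$ on fixed probe inputs, and let $g$ list the outputs of $B$. Then $\|S-g\|$ is the distance between the two models' outputs.

**Transformers.** Take the last MLP. On an input $x$, the logits are $F\,\mathrm{RMSNorm}(y_x)$, where
$$y_x=h_x+\sum_j\phi(w_j,x)$$
and the gains are folded into $F$. The vector $h_x$ and the map $\phi(\cdot,x)$ depend only on the other parameters. Assume that $[F,\mathbf 1]$ has full column rank. Solve $Fv+c\mathbf 1=\log p_B(\cdot\mid x)$ by least squares, and let $P_x$ be the projection onto $v^\perp$. Set
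$$\psi(w)=(P_x\phi(w,x))_x,\qquad g=(-P_xh_x)_x.$$
If $B$ has the same next-token probabilities as $A$, then $v=\mathrm{RMSNorm}(y_x)$, and so $P_xy_x=0$.

In both cases, **every function-preserving disguise gives $S=g$**. No enumeration of transformations is needed.

### 3.2 Estimating the $p$-value

**Theorem 1 (Exact disguises).** *Fix $J\ge0$. Under the null hypothesis, every readout satisfies*
$$\mathbb P\big(S=g,\ s_n>0,\ \hat J\le J\big)\le\exp\Big(2-\tfrac27\,ne^{-J}\Big).$$
*Conversely, there is a two-layer ReLU network $A$ at equilibrium, with $\hat J=J$, and a fixed network $B$ with the following property. With probability at least $\exp(-2ne^{-J})$, the vectors $Z_j$ are orthonormal and the neurons of $A$ are a permutation of those of $B$.*

The condition $s_n>0$ says that the $Z_j$ are linearly independent. It can be checked with one singular value decomposition.

The converse constrains every test. On the stated event, an adversary who merely sorts the neurons of $A$ produces exactly $B$. Hence the false-alarm and miss probabilities of any test sum to at least $\exp(-2ne^{-J})$, even if the test sees the entire training record. The best worst-case false-alarm probability thus tends to zero exactly when $\log n-J\to\infty$.

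### 3.3 Robustness

An adversary may also quantize, add noise or fine-tune. The next theorem tolerates an output error with $\delta^2<\ell s_{n-\ell}$. For orthonormal neurons, this is any error smaller than that caused by deleting $\ell$ of them.

**Theorem 2 (Sharp threshold).** *For an integer $1\le\ell<n$, let $\Pi$ be the supremum of*
$$\mathbb P\big(\|S-g\|\le\delta,\ \ \ell s_{n-\ell}>\delta^2,\ \ \hat J\le J\big)$$
*over all null laws, readouts and fixed $\delta\ge0$. Then*
$$1-\frac{6ne^{-J}}{\ell}\ \le\ \Pi\ \le\ \exp\Big(2+17\ell\log\frac{en}{\ell}-\tfrac27\,ne^{-J}\Big).$$
*In particular, suppose that $L=\log(n/\ell)\to\infty$.*

1. *If $J\le L-\log L-5$, then $\Pi\to0$.*
2. *If $J-L\to\infty$, then $\Pi\to1$, already among equilibrium laws.*
3. *If $J\ge(1+\eta)L$ for a fixed $\eta>0$, then $\Pi\to1$, already among finite-step procedures.*

In the lower bounds, $A$ is a two-layer network and $B$ is fixed. An adversary allowed error $\delta$ can therefore replace $A$ by $B$ with probability tending to one. No test then does asymptotically better than guessing.

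When the feedback is small, much larger errors can be tolerated. Let $\sigma_1,\sigma_2,\dots$ be the eigenvalues of
$$\Sigma=\sum_j(Z_j-S/n)(Z_j-S/n)^{\mathrm T}.$$

**Theorem 3 (Sharp radius).** *Fix $J\ge0$, $\theta,r>0$ and $0<\varepsilon\le1$. Under the null hypothesis, every readout satisfies*
$$\mathbb P\Big(\|S-g\|^2\le(1-\varepsilon)\theta r,\ \ \sum_i\min(\sigma_i,\theta)\ge\theta r,\ \ \hat J\le J\Big)\le\exp\Big(nJ-\frac{\varepsilon^2r}{12}\Big).$$
*If $1-\varepsilon$ is replaced by $1+\varepsilon$, the probability can tend to one with $J=0$ and $r\to\infty$.*

Suppose that no eigenvalue exceeds $\theta$, and that the effective rank $r$ is much larger than $1+nJ$. The test then reaches almost to squared distance $\operatorname{Tr}\Sigma$. This is the mean squared error caused by resampling the neurons of $A$ with replacement. No moment assumption on the neurons is needed.

The three theorems are proved in Appendices B–E. Their parameters may be selected from a fixed finite grid with a Bonferroni correction.

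## 4 Applications

### 4.1 Weight Matching after Continued Training

After long training, $B$ may compute a different function while its neurons remain recognizable. Let $B$ have a layer of width $n$. Fix any score for comparing one neuron of $A$ with one of $B$. The score may use all of $B$ and the parameters of $A$ outside the layer. An example is the absolute cosine similarity after aligning the residual streams by MDIR's polar factor of the embeddings.

**Corollary 1.** *Assign each neuron of $A$ to its highest-scoring neuron of $B$, breaking ties by the index in $B$. Under the null hypothesis, the probability that this assignment is a bijection and $\hat J\le J$ is at most $\exp(2-\frac27ne^{-J})$.*

*Proof.* Let $\psi(w)$ be the basis vector indexed by the best match of $w$, and let $g=\mathbf 1$. A bijection gives $S=g$ and $s_n=1$. Apply Theorem 1. ∎

This holds for any layer, and it does not matter which bijection appears. Zhang & Goldstein check whether row maxima form a permutation as a shortcut to the Hungarian algorithm. For scores computed one neuron at a time, the success of that shortcut is itself a significance test.

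### 4.2 Training without Injected Noise

**Corollary 2.** *Let $A$ compute $\frac1n\sum_j\rho(w_j,x)$ with $|\rho|\le1$. Train it from an i.i.d. initialization by SGD or AdamW, with squared loss, in one pass over $T$ samples whose labels carry independent $N(0,\tau^2)$ noise. Let $B$ and the training inputs be jointly independent of the initialization and the label noise. If*
$$T\le(2-\eta)\tau^2n^2\log n,$$
*then $\mathbb P(S=g,\ s_n>0)\le\exp(2-\frac27n^{\eta/2})$.*

*Proof.* The optimizer uses a label only through the residual. The residual is the network output, minus the regression function, minus the label noise. So Proposition 1(a) applies with $\phi_t=\rho/n$, and $\hat J\le T/(2n^2\tau^2)$. Apply Theorem 1. ∎

Noiseless training in finite precision also admits a bound. Suppose that, given $\omega$, the rounded transcript takes at most $e^C$ values. For each fixed value $m$, the neurons $w(z_j;\omega,m)$ are i.i.d. By a union bound, all three upper bounds hold with $J=0$ and an extra factor $e^C$.

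### 4.3 A Minority of Weakly Used Neurons

**Corollary 3.** *Fix $J$ and $n_0$, and call neuron $j$ quiet if $J_j\le J$. Consider the event that $S=g$, at least $n_0$ neurons are quiet, and the quiet neurons have linearly independent vectors $Z_j$. Under the null hypothesis, its probability is at most $\exp(2-\frac27n_0e^{-J})$.*

*Proof.* Add the indices and seeds of the other neurons to the context. The quiet seeds again have a law of the form (1), with $\gamma$ restricted and $H$ translated. Subtract the other neurons' vectors from $g$, and apply Theorem 1. ∎

The remaining neurons may have arbitrarily large feedback.

## 5 Conclusion

For noisy training, common descent can be separated from convergent training without relying on coordinates. The available evidence against an exact disguise is of order $ne^{-J}$ nats in the worst case. It runs out when the total feedback $nJ$ reaches about $n\log n$, which is to first order the entropy of a permutation of the neurons.

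**Limitation and Future Work.** We report no experiments. We do not claim that current large-scale pretraining satisfies Definition 1 with feedback below the threshold. The lower bounds use worst-case models with discrete weights, so particular architectures may remain identifiable beyond it. A rejection shows dependence on $A$, which could arise from accurate distillation as well as from copied weights. The optimal constant in the exponent of Theorem 1, and the need for the $\log L$ term in Theorem 2, remain open.

## Impact Statement

These tests can support audits of model reuse, provided that the assumptions on the source model are documented. The lower bounds show that, without such assumptions, even identical sets of neurons do not prove copying.

## Appendix A. Training Laws

*Proof of Proposition 1.* (a) Take $(\omega,m)$ as the context. Given $\omega$ and the seeds, the density of $m$ is proportional to
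$$\prod_t\exp\Big(-\frac1{2\tau_t^2}\Big\|m_t-\sum_j\phi_t(z_j;\omega,m_{<t})\Big\|^2\Big).$$
Once $m$ is fixed, each summand depends on a single seed. Bayes' rule gives (1), with $\Phi=(\phi_t/\tau_t)_t$ and $H(M)=\frac12\|M-(m_t/\tau_t)_t\|^2$.

(b) Take $z_j=w_j$, and condition on the data, $B$ and $\zeta$. For a convex loss, use $\Phi=\sqrt{\beta\Lambda}\,\phi$.

For a general loss, we use the auxiliary variable of the proximal sampler (Lee et al., 2021). Write $u=\sum_j\phi(w_j;\zeta)$, and add $y=u+N(0,(\beta\Lambda)^{-1}I)$ to the context. The conditional energy becomes $\beta\mathcal L(u;\zeta)+\frac{\beta\Lambda}2\|u-y\|^2$. Its Hessian lies between $0$ and $2\beta\Lambda I$. Use $\Phi=\sqrt{2\beta\Lambda}\,\phi$. ∎

All upper bounds below are proved for a fixed context, and then averaged. Thus $\psi$ and $g$ are fixed, and the seeds have law (1).

## Appendix B. A Resampling Inequality

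**Lemma 1.** *Let $P$ have the form (1). Let $\mathcal E$ be a permutation-invariant event with $P(\mathcal E)>0$, on which $\hat J\le J$. Let $Q=P(\cdot\mid\mathcal E)$, and let $\nu$ be its one-coordinate marginal. For $1\le k\le n$, let $R$ be the Markov kernel that replaces a uniformly chosen set of $k$ coordinates by independent draws from $\nu$. Then*
$$P(\mathcal E)\le\exp\Big(kJ\Big(1+\frac{n-k}{n-1}\Big)\Big)\,(QR^2)(\mathcal E).$$

*Proof.* Write $Q'=QR$ and $M(z)=\sum_j\Phi(z_j)$. On $\mathcal E$, each $\|\Phi(z_j)\|^2$ is at most $2nJ$. Hence $H(M)$ is bounded under both $Q$ and $Q'$, and $Q$ has a bounded density with respect to $\gamma^n$.

Every one-coordinate marginal of $Q$ and of $Q'$ equals $\nu$. For either law, therefore,
$$\mathrm{KL}(\cdot\,\|\,\gamma^n)=\mathrm{KL}(\cdot\,\|\,\nu^n)+n\,\mathrm{KL}(\nu\,\|\,\gamma).$$
These terms are finite for $Q$, and by data processing also for $Q'$. Since $-\log P(\mathcal E)=\mathrm{KL}(Q\|P)\ge\mathrm{KL}(Q\|P)-\mathrm{KL}(Q'\|P)$, we obtain
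$$-\log P(\mathcal E)\ge\big[\mathrm{KL}(Q\|\nu^n)-\mathrm{KL}(Q'\|\nu^n)\big]-\big[\mathbb E_{Q'}H(M)-\mathbb E_QH(M)\big].\tag{2}$$
The measure $\gamma$ and the normalizing constant have cancelled.

**Entropy.** Let $f=dQ/d\nu^n$. The kernel $R$ is reversible for $\nu^n$, so $dQ'/d\nu^n=Rf$. Consider two laws on pairs $(z,z')$:
$$\mathbb Q=Q(dz)R(z,dz'),\qquad\widetilde{\mathbb Q}=Q'(dz')R(z',dz).$$
By reversibility, $d\mathbb Q/d\widetilde{\mathbb Q}=f(z)/Rf(z')$. The first bracket in (2) is therefore $\mathrm{KL}(\mathbb Q\|\widetilde{\mathbb Q})$. The event $\{z\in\mathcal E\}$ has probability $1$ under $\mathbb Q$, and probability $(QR^2)(\mathcal E)$ under $\widetilde{\mathbb Q}$. By data processing, the first bracket is at least $-\log(QR^2)(\mathcal E)$.

**Energy.** Let $\bar M=\mathbb E_QM=n\int\Phi\,d\nu$. Given $z\in\mathcal E$, the mean of $M(z')$ is
$$M_*=(1-k/n)M(z)+(k/n)\bar M.$$
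The inserted and removed sums are independent. The inserted sum has total variance at most $k\int\|\Phi\|^2d\nu\le2kJ$. The removed sum comes from sampling without replacement, and has total variance at most $2kJ\frac{n-k}{n-1}$. Since $\nabla H$ is 1-Lipschitz,
$$\mathbb E\big[H(M(z'))\mid z\big]\le H(M_*)+kJ\Big(1+\frac{n-k}{n-1}\Big).$$
Convexity, used twice, gives
$$\mathbb E_QH(M_*)\le(1-k/n)\,\mathbb E_QH(M)+(k/n)H(\bar M)\le\mathbb E_QH(M).$$
So the second bracket in (2) is at most $kJ(1+\frac{n-k}{n-1})$, which proves the lemma. ∎

## Appendix C. Upper Bounds in Theorems 1 and 2

**Lemma 2.** *If $\ell s_{n-\ell}>\delta^2$, then for every vector $h$, at most $(en/\ell)^{17\ell}$ sets $U\subseteq[n]$ satisfy $\|\sum_{j\in U}Z_j-h\|\le\delta$.*

*Proof.* Let $V\subseteq\mathbb R^n$ be the span of the last $\ell$ eigenvectors of the Gram matrix. Fix one admissible set $U_0$. Every admissible $U$ satisfies
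$$s_{n-\ell}\operatorname{dist}(\mathbf 1_U-\mathbf 1_{U_0},V)^2\le\Big\|\sum_{j\in U}Z_j-\sum_{j\in U_0}Z_j\Big\|^2\le4\delta^2.$$
So $\|\mathbf 1_U-v\|^2\le4\ell$ for some $v\in\mathbf 1_{U_0}+V$. It follows that $U$ differs from $\{j:v_j>1/2\}$ in at most $16\ell$ places.

As $v$ ranges over an affine space of dimension $\ell$, the sets $\{j:v_j>1/2\}$ form a class of VC dimension at most $\ell$ (Wenocur & Dudley, 1981). By Sauer's (1972) lemma, there are at most $\sum_{i\le\ell}\binom ni\le(en/\ell)^\ell$ of them. A set of size at most $16\ell$ is a union of 16 sets of size at most $\ell$. Hence there are at most $(en/\ell)^{16\ell}$ possible differences. ∎

*Proof of the upper bounds.* Let $\mathcal E$ be the event in either theorem, with $\delta=0$ for Theorem 1. It is permutation-invariant, and we may assume that $P(\mathcal E)>0$. For every $z\in\mathcal E$, a closed ball of radius $\delta$ contains $\sum_{j\in U}Z_j$ for at most $K$ sets $U$. Here $K=1$ in Theorem 1, by linear independence, and $K=(en/\ell)^{17\ell}$ in Theorem 2, by Lemma 2.

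Fix $z\in\mathcal E$ and apply $R$ twice, with index sets $I$ and $I'$. The effect is to replace the coordinates in $U=I\cup I'$ by independent draws from $\nu$. Let $Y$ be the sum of the new vectors. Given $|U|=m$, the set $U$ is uniform among the $m$-sets and independent of $Y$. A return to $\mathcal E$ requires
$$\Big\|\sum_{j\in U}Z_j-(S-g+Y)\Big\|\le\delta,$$
which has conditional probability at most $K/\binom nm$.

A given set of size $k+i$ is the union of exactly $\binom{k+i}k\binom ki$ ordered pairs of $k$-sets. Therefore
$$R^2(z,\mathcal E)\le K\binom nk^{-2}\sum_{i=0}^k\binom{k+i}k\binom ki\le K\,6^k\binom nk^{-2},$$
where we used $\binom{k+i}k\le2^{k+i}$. Lemma 1 and $\binom nk\ge(n/k)^k$ now give
$$P(\mathcal E)\le K\Big(\frac{6k^2e^{2J}}{n^2}\Big)^k.$$

Take $k=\lfloor ne^{-J}/7\rfloor$. If $k=0$, the claimed bounds exceed one. Otherwise $6/49<e^{-2}$ gives
$$P(\mathcal E)\le Ke^{-2k}\le K\exp\big(2-\tfrac27ne^{-J}\big).$$

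For part 1 of Theorem 2, the condition $J\le L-\log L-5$ gives $\frac27ne^{-J}\ge42\ell L$, while $\log K=17\ell(L+1)$. ∎

## Appendix D. Convergent Training

In both constructions, the probe inputs are the basis vectors $e_1,\dots,e_n$, and a neuron computes $x\mapsto\mathrm{ReLU}\langle w,x\rangle$. Its weight is a basis vector or zero, so that $\psi(w)=w$. If $N_i$ neurons have weight $e_i$, then the nonzero eigenvalues of the Gram matrix are the nonzero counts $N_i$.

### D.1 Equilibrium

Let $\gamma$ be uniform on $e_1,\dots,e_n$. Let $B$ be the teacher network that has each of these neurons once, so that $g=\mathbf 1$. Use the loss $\frac12\|S-\mathbf 1\|^2$ at inverse temperature $\beta=2J$. Then $\hat J=J$.

Put $W=\|S-g\|^2=\sum_i(N_i-1)^2$. The probability of a count vector $N$ is proportional to $e^{-JW}/\prod_iN_i!$. For $t\ge0$, define
$$\Xi(t)=\sum_{N_1+\dots+N_n=n}\ \prod_i\frac{e^{-t(N_i-1)^2}}{N_i!}.$$
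The term $N=\mathbf 1$ equals one. Dropping the constraint on the sum gives
$$1\le\Xi(t)\le\big(1+(e-1)e^{-t}\big)^n\le\exp(2ne^{-t}).$$
Thus $\mathbb P(W=0)=1/\Xi(J)\ge\exp(-2ne^{-J})$. This completes the proof of Theorem 1.

For $J\ge1$, Jensen's inequality gives
$$\mathbb EW\le\log\mathbb Ee^W=\log\frac{\Xi(J-1)}{\Xi(J)}\le6ne^{-J}.$$
Take $\delta^2=\ell-1$. If $W<\ell$, then $\|S-g\|\le\delta$. Also fewer than $\ell$ counts vanish, so $s_{n-\ell}\ge1$. Markov's inequality now gives the lower bound on $\Pi$ and part 2 of Theorem 2. For $J<1$, that lower bound is negative. ∎

### D.2 Finitely Many Steps

We prove part 3 of Theorem 2. The procedure has the form of Proposition 1(a), but it is not gradient descent. Its second check is the asymmetric test familiar from coding at minimum energy (Verdú, 1990).

Put $b=L^{1/4}$ and $a=\sqrt{2L}+2b$, and use unit noise. The labels $i=1,\dots,n-\lfloor\ell/2\rfloor$ are assigned in order. With $v=n-i+1$, one trial for label $i$ runs as follows.

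1. Each unlabelled neuron bids independently with probability $1/v$, using its seed. Let $N$ be the number of bidders.
2. Each bidder sends $b$. The trial continues if the observed value $bN+\xi$ is within $b/2$ of $b$.
3. Each bidder sends $a$. The trial is accepted if the observed value $aN+\xi'$ is within $b$ of $a$.

On acceptance, all bidders take weight $e_i$ and the procedure moves to the next label. It stops when the labels run out, or after $40n$ trials. Unlabelled neurons take weight zero. Let $B$ have one neuron for each label.

If $N=1$, the trial is accepted with probability $1-o(1)$. If $N\ne1$, it reaches step 3 with probability $o(1)$, and it is accepted with probability at most $e^{-(a-b)^2/2}=o(\ell/n)$. These bounds are uniform in $N$.

**Accuracy.** Let $W$ be the running sum of $(N-1)^2$ over accepted trials. Call a trial *regular* if it starts with $W\le\ell/4$. In a regular trial, the number $u$ of unlabelled neurons satisfies $|u-v|\le W<v/2$. Since $N\sim\mathrm{Bin}(u,1/v)$, it follows that
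$$\mathbb EN\le\tfrac32,\qquad\mathbb E(N-1)^2\le2,\qquad\mathbb P(N=1)\ge\tfrac1{16}.$$
For the last bound, use $(1-1/v)^v\ge1/4$ when $v\ge2$, and note that $u=1$ when $v=1$.

The expected increase of $W$ over all regular trials is at most $80n\cdot o(\ell/n)=o(\ell)$. So with probability $1-o(1)$, we have $W\le\ell/4$ throughout. For large $L$, each regular trial is accepted with conditional probability at least $1/20$. Comparison with $\mathrm{Bin}(40n,1/20)$ shows that every label is processed with probability $1-o(1)$.

On these events, $\|S-g\|^2=W\le\ell/4$ and the Gram matrix has rank at least $n-\ell/2-W\ge n-\ell$. Hence $s_{n-\ell}\ge1$, and we may take $\delta^2=\ell/4$.

**Feedback.** Over the regular trials, step 2 contributes at most $30b^2n=o(nL)$ to $\sum_jJ_j$ in expectation. In step 3, the accepted trials with $N=1$ contribute at most $na^2/2$. All other regular trials contribute $o(na^2)$ in expectation. Since $a^2/2=(1+o(1))L$, Markov's inequality gives $\hat J\le(1+\eta)L$ with probability $1-o(1)$. ∎

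## Appendix E. Proof of Theorem 3

We combine Lemma 1 with Fourier smoothing in the manner of Esseen (1966). Put $\kappa=\varepsilon/3$ and $\lambda=\kappa/\theta$, and let $G\sim N(0,\lambda I)$. For a configuration $z$, write
$$\chi_z(G)=\frac1n\sum_je^{\mathrm i\langle G,Z_j\rangle}.$$

**Lemma 3.** *If $\sum_i\min(\sigma_i,\theta)\ge\theta r$, then*
$$\mathbb E_G|\chi_z(G)|^n\le\exp\Big(-\frac{(1-e^{-\kappa})\,r}{2(1+\kappa)}\Big).$$

*Proof.* We have $|\chi_z|^n\le e^{-\Psi}$, where
$$\Psi=\frac n2\big(1-|\chi_z|^2\big)=\frac1{2n}\sum_{j,l}\big(1-\cos\langle G,Z_j-Z_l\rangle\big).$$
Let $D$ have the same eigenvectors as $\Sigma$, with eigenvalues $\min(1,\theta/\sigma_i)$, read as $1$ when $\sigma_i=0$. Write $G=\sqrt\lambda D^{1/2}G_1+G_2$, where $G_1$ is standard Gaussian and $G_2\sim N(0,\lambda(I-D))$ is independent of it. Fix $G_2$, and regard $\Psi$ as a function of $G_1$.

Let $X$ be the matrix with rows $\sqrt\lambda D^{1/2}(Z_j-S/n)$, and put $d_{jl}=X^{\mathrm T}(e_j-e_l)$. Then
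$$\frac1{2n}\sum_{j,l}d_{jl}d_{jl}^{\mathrm T}=X^{\mathrm T}X=\lambda D\Sigma.$$
This matrix has norm at most $\kappa$ and trace at least $\kappa r$. In particular, $\|d_{jl}\|^2\le2\kappa$. By concavity of $1-e^{-x}$,
$$\mathbb E\Psi\ge\frac1{2n}\sum_{j,l}\big(1-e^{-\|d_{jl}\|^2/2}\big)\ge\frac{1-e^{-\kappa}}{2\kappa}\operatorname{Tr}(X^{\mathrm T}X)\ge\frac{(1-e^{-\kappa})\,r}2.$$
Cauchy–Schwarz and $\sin^2x\le2(1-\cos x)$ give $\|\nabla\Psi\|^2\le2\kappa\Psi$.

We finish with Herbst's argument. The Gaussian logarithmic Sobolev inequality states that $\operatorname{Ent}(f^2)\le2\,\mathbb E\|\nabla f\|^2$ (Boucheron et al., 2013). Apply it to $f=e^{-t\Psi/2}$, and write $u(t)=\log\mathbb Ee^{-t\Psi}$. This gives
$$t(1+\kappa t)\,u'(t)\le u(t).$$
So $(1+\kappa t)u(t)/t$ is nonincreasing for $t>0$, and its limit at zero is $-\mathbb E\Psi$. Hence $u(1)\le-\mathbb E\Psi/(1+\kappa)$. Averaging over $G_2$ proves the lemma. ∎

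*Proof of Theorem 3.* Let $\mathcal E$ be the event in the theorem, and assume that $P(\mathcal E)>0$. Apply Lemma 1 with $k=n$. Then $QR^2=\nu^n$, so $P(\mathcal E)\le e^{nJ}\nu^n(\mathcal E)$.

Under $\nu$, the characteristic function of $Z_1$ is $\mathbb E_Q\chi_z$. By Jensen's inequality,
$$\mathbb E_{\nu^n}e^{-\lambda\|S-g\|^2/2}=\mathbb E_G\Big[e^{-\mathrm i\langle G,g\rangle}\big(\mathbb E_Q\chi_z(G)\big)^n\Big]\le\mathbb E_Q\mathbb E_G|\chi_z(G)|^n.$$
Lemma 3 applies to every $z\in\mathcal E$. Using Markov's inequality and $\frac{1-e^{-\kappa}}{1+\kappa}\ge\kappa-\frac32\kappa^2$, we get
$$\log\nu^n(\mathcal E)\le\frac r2\Big[(1-\varepsilon)\kappa-\kappa+\tfrac32\kappa^2\Big]=-\frac{\varepsilon^2r}{12}.$$

For sharpness, let the $Z_j$ be i.i.d. and uniform on $n^3$ orthonormal vectors, with $\Phi=0$ and $g=0$. With probability tending to one, they are distinct. In that case $\|S-g\|^2=n$ and $\sigma_1=\dots=\sigma_{n-1}=1$. Take $\theta=1$ and $r=n-1$. For fixed $\varepsilon$ and large $n$, we have $n\le(1+\varepsilon)\theta r$. ∎
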